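# Two Vertices Suffice: A Short Proof That Subsets Strengthen TREE-G

Claude

*Autonomous unpublished manuscript*

## Abstract

TREE-G is a decision tree for graph data in which a split may restrict itself to a subset of vertices selected by an earlier split. The central theoretical result about the model is that these subsets strictly increase its expressive power. We prove this result using a single edge and two binary features. The proof evaluates no walks, and it covers all walk types and arbitrary precomputed topological features at once. Its example has the fewest vertices possible. The same argument applies to graphs with identical collections of feature vectors, including a pair that also defeats message-passing Graph Neural Networks.

## 1 Introduction

Decision Trees (DTs) inspect one feature at a time. On a row of a table, successive splits refer to the same object, so a tree can test a conjunction of conditions. On a graph, each split aggregates over the vertices, and the tree loses track of which vertex met which condition. TREE-G (Bechler-Speicher, Globerson, and Gilad-Bachrach 2024) keeps this information by passing subsets of vertices down the tree.

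The main expressivity result of that paper, its Lemma 4.3, says that TREE-G separates some pair of graphs that it cannot separate without subsets. Consequently it is stronger than standard DTs, even when they are given precomputed topological features. The original proof uses two different adjacency matrices on four vertices. It determines the propagated vectors $A^d\mathbf f_k$ for both graphs, both features and every $d$, and then follows masked walks of length two through a separating tree.

In this note we remove these calculations. Place a red mark and a blue mark on the endpoints of one edge, either together or apart. A split without subsets sees only one mark, and by symmetry it cannot tell where that mark is. A tree with subsets selects the red vertex and asks whether it is blue.

**The main contributions** of this note are: (1) a two-vertex proof of the result, including the claim about topological features; (2) an equally short version in which the graphs also share their feature vectors, as in the original example; (3) one pair of graphs that establishes both this result and the separation from Graph Neural Networks (GNNs). The first is a complete proof by itself.

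## 2 Related Work

**Trees on Sets and Graphs.** The closest work is the proof of Bechler-Speicher, Globerson, and Gilad-Bachrach (2024), the only earlier proof of the result that we know. We keep the shape of their separating tree, which selects with one feature and then reads the other. We replace their example and their inseparability calculation. The subset mechanism descends from the attention mechanism of Set-Trees (Hirsch and Gilad-Bachrach 2021). Our two-vertex example makes sense for sets too. It is the textbook example of marginals failing to determine a joint distribution, and we claim only its use here.

**Symmetry in Graph Learning.** Representations computed separately for two vertices need not determine their relative position. Srinivasan and Ribeiro (2020) and Zhang et al. (2021) use this fact to bound the power of link predictors. We apply the same idea to two features that are read separately. In our last lemma we use the classical pair of a hexagon and two triangles. Separating regular graphs by closed walks follows You et al. (2021) and the TREE-G paper, and our parity arrangement is in the spirit of Cai, Fürer, and Immerman (1992).

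## 3 TREE-G

We recall the model for graph labeling, which is the setting of the result.

### 3.1 Preliminaries

A graph consists of a vertex set $V$, an adjacency matrix $A$, and features $\mathbf f_1,\dots,\mathbf f_l\in\mathbb R^V$. Here $A_{ij}=1$ means that there is an edge from $j$ to $i$. The *feature vector* of a vertex lists its $l$ feature values. We write $\mathbf e_i$ for the indicator vector of vertex $i$.

A *topological feature* is any additional feature computed from $A$ alone. Examples are the constant feature, the degree, and any graph statistic copied to all vertices.

### 3.2 The Split Function

A split-node specifies a feature index $k$, a length $d\ge0$, a walk type, a threshold $\theta$, and an aggregation: sum, mean, min or max. Using a subset $S\subseteq V$, it computes

$$\mathbf z=(A^d\circ M)\,\mathbf f_k,$$

where $\circ$ is the entrywise product and $M$ is the following zero-one mask.

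| Walk type | $M_{ij}=1$ exactly when | Entries of $\mathbf z$ aggregated |
|---|---|---|
| Source | $j\in S$ | all |
| Cycle | $i=j\in S$ | those in $S$ |
| Target | $i\in S$ | those in $S$ |
| Target-source | $i,j\in S$ | those in $S$ |

The aggregate is the *value* of the split. The graph moves to the *positive child* if the value exceeds $\theta$, and to the other child otherwise. Leaves carry labels, and a tree *separates* two graphs if it labels them differently.

### 3.3 Subsets Generation

Each split-node generates the subset $S_+=\{i\in S:z_i>\theta\}$ and its complement in $S$. For sum aggregation, $\theta/|S|$ replaces $\theta$ in this definition. A split-node may use either $V$ or a subset generated by a specified ancestor.

We call a split *subset-free* if it uses $V$, and a tree subset-free if all its splits are. As in the TREE-G paper, standard DTs are the subset-free trees with $d=0$ throughout.

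## 4 Theoretical Properties of TREE-G

We now state the results, which are proved in the Appendix. The first is Lemma 4.3 of the TREE-G paper, together with its consequence for topological features.

**Lemma 4.1.** *Some pair of graphs is separated by TREE-G but by no subset-free TREE-G, even if arbitrary topological features are added. The graphs can be taken to have two vertices each.*

Subset-free trees are special TREE-Gs, so TREE-G is strictly more expressive than they are, and hence than standard DTs. Ensembles of subset-free trees fail too, since each member gives both graphs the same label. A remark after the proof shows that one vertex is not enough.

The original example has a further property that is not part of the original statement. Its two graphs have the same feature vectors, so they differ only in how the features interact with the topology. Our argument recovers this property when the edge is replaced by a cycle.

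**Lemma 4.2.** *The separation in Lemma 4.1 also holds for two graphs with the same adjacency matrix and the same multiset of feature vectors. Four vertices suffice for undirected graphs, and three for directed graphs.*

Lastly, Lemma 4.4 of the TREE-G paper uses a second example to separate TREE-G from message-passing GNNs. That proof is already a single triangle count, and we do not shorten it. Combined with our symmetry argument, however, it gives both separations on one pair.

**Lemma 4.3.** *Some pair of graphs is separated by TREE-G, but by no subset-free TREE-G and no message-passing GNN.*

## 5 Conclusion

A subset-free split sees one feature, and only up to a renaming of the vertices. Different features can therefore be moved by different symmetries without changing the prediction. Subsets let a tree compare the positions of two features, and a single edge is enough to show the gain.

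## References

Bechler-Speicher, M.; Globerson, A.; and Gilad-Bachrach, R. 2024. TREE-G: Decision Trees Contesting Graph Neural Networks. In *AAAI*. arXiv:2207.02760.

Cai, J.-Y.; Fürer, M.; and Immerman, N. 1992. An Optimal Lower Bound on the Number of Variables for Graph Identification. *Combinatorica* 12(4): 389–410.

Hirsch, R.; and Gilad-Bachrach, R. 2021. Trees with Attention for Set Prediction Tasks. In *ICML*, PMLR 139: 4250–4261.

Srinivasan, B.; and Ribeiro, B. 2020. On the Equivalence between Positional Node Embeddings and Structural Graph Representations. In *ICLR*.

You, J.; Gomes-Selman, J.; Ying, R.; and Leskovec, J. 2021. Identity-aware Graph Neural Networks. In *AAAI*.

Zhang, M.; Li, P.; Xia, Y.; Wang, K.; and Jin, L. 2021. Labeling Trick: A Theory of Using Graph Neural Networks for Multi-Node Representation Learning. In *NeurIPS*. arXiv:2010.16103.

## Appendix A: Proofs of the Lemmas

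### A.1 Proof of Lemma 4.1

**Lemma.** *Some pair of two-vertex graphs is separated by TREE-G but by no subset-free TREE-G, even with topological features.*

Let $G$ and $G'$ both be a single undirected edge on $\{1,2\}$, with features

$$G:\ (\mathbf f_1,\mathbf f_2)=(\mathbf e_1,\mathbf e_1),\qquad\quad G':\ (\mathbf f_1,\mathbf f_2)=(\mathbf e_1,\mathbf e_2).$$

*Without subsets.* A subset-free split reads only $A$ and one feature. Its mask is the all-ones matrix or the identity, so renaming the vertices merely reorders $\mathbf z$ and does not change the value. If the feature is $\mathbf f_2$, swapping the two vertices turns the split's input on $G$ into its input on $G'$. If the feature is $\mathbf f_1$ or a topological feature, the two inputs are already equal. Thus every split has the same value on both graphs, and they reach the same leaf.

*With subsets.* Use $d=0$, target walks, max aggregation and threshold $0$ in two splits. The root reads $\mathbf f_1$. It sends both graphs to its positive child and generates $S_+=\{1\}$. That child reads $\mathbf f_2$ on $S_+$, so its value is $(\mathbf f_2)_1$, which is $1$ on $G$ and $0$ on $G'$. Giving its two leaves different labels separates the graphs. ∎

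**Remark (one vertex is not enough).** On a one-vertex graph, each scalar $A^d\mathbf f_k$ is the value of a subset-free split. If no subset-free tree separates two such graphs, these scalars therefore all agree. In any TREE-G, $\mathbf z$ is one of these scalars when $S=V$, and is zero when $S=\emptyset$. By induction from the root, the two graphs use the same subsets and take the same branches.

### A.2 Proof of Lemma 4.2

**Lemma.** *The same separation holds for graphs with equal adjacency matrices and equal multisets of feature vectors, on four vertices (undirected) or three (directed).*

Take the undirected cycle $1,2,3,4$, or the directed triangle $3\to2\to1\to3$. Put $\mathbf f_1=\mathbf e_1$ in both graphs, with $\mathbf f_2=\mathbf e_2$ in $G$ and $\mathbf f_2=\mathbf e_3$ in $G'$. Each graph has one feature vector $(1,0)$ and one $(0,1)$, and the rest are $(0,0)$.

Rotation by one step preserves $A$ and takes $\mathbf e_2$ to $\mathbf e_3$. So the inseparability argument of A.1 applies, with this rotation in place of the swap.

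In the separating tree of A.1, set $d=1$ at the child. Its value becomes $(A\mathbf f_2)_1$, which is $A_{12}=1$ on $G$ and $A_{13}=0$ on $G'$. ∎

### A.3 Proof of Lemma 4.3

**Lemma.** *Some pair of graphs is separated by TREE-G, but by no subset-free TREE-G and no message-passing GNN.*

A message-passing GNN starts with the feature vector of each vertex as its state. Each layer updates every state by a common function of that state and the multiset of neighboring states. The output is a function of the multiset of final states.

For each $(a,b)\in\{0,1\}^2$, take a block of six vertices with feature vector $(a,b)$. In $G$, the block forms two disjoint triangles if $a=b$, and a hexagon otherwise. In $G'$, use the opposite rule. No edges join different blocks.

*Without subsets.* Block $(a,b)$ of $G$ has the same shape as block $(a,1-b)$ of $G'$. Matching these blocks gives an isomorphism of the underlying graphs that preserves $\mathbf f_1$. Matching $(a,b)$ with $(1-a,b)$ gives one that preserves $\mathbf f_2$. As in A.1, every subset-free split has the same value on both graphs.

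*GNNs.* Every vertex has exactly two neighbors, both in its own block. By induction on the layers, its state is a function of $(a,b)$ alone, and this function is the same in both graphs. The multisets of final states are therefore equal.

*With subsets.* The root from A.1 sends both graphs to its positive child and selects the vertices with $a=1$. Let that child read $\mathbf f_2$ on this subset, with cycle walks, $d=3$, max aggregation and threshold $0$. Its value is positive exactly when block $(1,1)$ contains a triangle. This holds in $G$ and fails in $G'$. ∎
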